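# The Price of Determinism in U-Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A U-calibrated forecaster has low regret under every bounded proper loss at once, and the known algorithms with the optimal $O(\sqrt T)$ rate all inject noise. Noise is clearly needed for discontinuous losses. For any single continuous proper loss, however, it can be removed at no cost. We ask whether it can be removed for many such losses simultaneously.

The answer depends sharply on the number $K$ of outcomes. Consider bounded $L$-Lipschitz proper losses. For $K=2$, a deterministic forecaster achieves regret $O(\sqrt{T\log (LT)})$. For $K=3$, the optimal deterministic regret is $\tilde\Theta(\min\{L,(LT)^{1/3}\})$ for all $L\le T$. For $K\ge4$, it is $\tilde\Theta(L)$ for all $L\le T^{1-1/K}$, so in this range no deterministic forecaster improves polynomially on Follow-the-Leader. Finally, for every $K\ge3$, a quasi-polynomial $L$ already forces regret $T^{1-o(1)}$. All of our hard losses are infinitely differentiable. They come from martingales of convex functions whose minimizers remain unpredictable for a long time.

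## 1 Introduction

A forecaster who serves many users usually does not know what decisions they face. U-calibration (Kleinberg et al., 2023) asks that each user nonetheless do almost as well by trusting the forecasts as by taking the best fixed action in hindsight.

In each round $t=1,\dots,T$, the forecaster announces a distribution $p_t\in\Delta_K$ and then observes an outcome $y_t\in\{e_1,\dots,e_K\}$. A user is described by a proper loss $\ell$ and has regret
$$\mathrm{Reg}_\ell=\sum_{t=1}^T\ell(p_t,y_t)-\min_{p\in\Delta_K}\sum_{t=1}^T\ell(p,y_t).$$
Luo et al. (2024) obtain expected regret $4\sqrt{KT}$ for every proper loss with range $[-1,1]$. Frongillo et al. (2026a) perturb the empirical average with self-concordant noise and combine $\tilde O(\sqrt T)$ regret with $O(\log T)$ regret for smooth losses. Dirichlet noise improves their dependence on $K$ (Dewasurendra, 2026), and comes within a factor $O(K\log T)$ of the minimax regret of every proper loss (Frongillo et al., 2026b).

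The usual justification for the noise is that a deterministic forecaster has linear regret under 0-1 loss. That argument relies on discontinuity. Every bounded *continuous* proper loss, taken alone, admits a deterministic forecaster with regret $4\sqrt{KT}$ (see Section 2). Moreover, Follow-the-Leader (FTL) is deterministic and has regret $O(L\log T)$ for all $L$-Lipschitz proper losses at once (Luo et al., 2024). This is competitive with noise for $L\le\sqrt T$, but not for users who respond continuously and steeply to the forecast. We therefore ask: *if all users have smooth losses, does the forecaster still need noise, and how much does it lose without it?*

### 1.1 Our Contributions

Let $\mathcal L_L$ be the class of proper losses with range $[-1,1]$ that are $L$-Lipschitz in the forecast. Define
$$V_K(T,L)=\inf_{\text{deterministic forecasters}}\ \sup_{y_1,\dots,y_T}\ \sup_{\ell\in\mathcal L_L}\mathrm{Reg}_\ell ,$$
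where the forecaster may know $T$ and $L$. Throughout, $K$ is fixed, constants may depend on it, and a tilde hides powers of $\log T$.

**Theorem 1** (Theorems 3–6 and the FTL bound). *Let $T\ge4$ and $L\ge1$.*

1. *For $K=2$, $\;\Omega(\min\{L,\sqrt T\})\le V_2(T,L)\le O\big(\min\{L\log T,\sqrt{T\log(LT)}\}\big)$.*
2. *For $K=3$ and $L\le T$, $\;V_3(T,L)=\tilde\Theta\big(\min\{L,(LT)^{1/3}\}\big)$.*
3. *For $K\ge4$ and $L\le T^{1-1/K}$, $\;V_K(T,L)=\tilde\Theta(L)$.*
4. *For $K\ge3$ and $\log L\ge C\log^4T$, with $C$ a constant, $\;V_K(T,L)=\Omega\big(T^{1-1/\log_2\log_2T}\big)$.*

For example, at $L=T^{3/4}$ the optimal deterministic exponent is $1/2$ for two outcomes, $7/12$ for three, and $3/4$ for four or more. With noise it is $1/2$ for every $K$. Part 4 shows that the binary result has no multiclass analogue, even in the weak form $T^{1-\epsilon}\,\mathrm{polylog}(L)$.

Our hard losses are $C^\infty$ with Hessians of norm $\tilde O(L^2)$. They therefore lie in the smooth class $\mathcal S_\beta$ of Frongillo et al. (2026a) with $\beta=\tilde O(L^2)$. The proofs rest on two ideas.

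- For the lower bounds, the adversary draws a random convex potential and reveals it to itself gradually. In every round, the forecaster pays the gradient norm of the conditional mean of the potential. We design potentials for which no predictable point has a small gradient. A second dimension lets the adversary start an independent game at each of many locations.

- For the upper bound with three outcomes, we predict only halfway from a past average to a defensive forecast. This creates a negative Bregman term in the regret. We then show that gradients of planar convex functions have small metric entropy wherever this term is small.

### 1.2 Related Work

**Deterministic forecasting.** Deterministic forecasters can pass continuous tests by a fixed-point argument (Kakade and Foster, 2004; Vovk et al., 2005; Foster and Hart, 2018). Chernov and Vovk (2009) use this method, called defensive forecasting, for several mixable proper losses at once. The closest result to ours is the FTL bound of Luo et al. (2024, Theorem 3). Fichtl et al. (2026) give logarithmic regret for further families of losses, and Foster and Hart (2026) calibeat deterministically under all Lipschitz proper losses. We know of no earlier separation between deterministic and randomized U-calibration for continuous losses. In the batch setting, by contrast, Noarov and Roth (2026) show that deterministic predictors are sample-optimal for omniprediction.

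**Techniques.** Our binary upper bound is a routine combination of defensive forecasting and chaining. Chaining against a negative offset is familiar from online regression (Rakhlin and Sridharan, 2014). Approximating convex functions by few tangents, and perturbing them by disjoint bumps, go back to Dudley (1974) and Bronshtein (1976). Our interpolation step is a form of those of Taylor et al. (2017) and Azagra and Mudarra (2017). Bounding the value of a game by the variation of a martingale is in the spirit of Mertens and Zamir (1977).

## 2 Setting and Preliminaries

Let $d=K-1$. We identify $\Delta_K$ isometrically with a regular simplex $\Delta\subset\mathbb R^d$ centered at the origin, and outcomes with its vertices. We write $|\cdot|$ for the Euclidean norm. The simplex lies in the unit ball and contains the ball of radius $1/K$.

**Proper losses.** We extend losses affinely in $y$. A loss is proper if $\ell(q,q)\le\ell(p,q)$ for all $p,q\in\Delta$. Equivalently (Gneiting and Raftery, 2007),
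$$\ell(p,y)=-G(p)-\langle g(p),y-p\rangle$$
for a convex *potential* $G$ with subgradients $g(p)$. The best fixed forecast is the average outcome $\bar p_T$, and its total loss is $-TG(\bar p_T)$. With $D(q,p)=G(q)-G(p)-\langle g(p),q-p\rangle\ge0$, we have
$$\mathrm{Reg}_\ell=\sum_{t=1}^T\Big(\langle g(p_t)-g(\bar p_T),\,p_t-y_t\rangle-D(p_t,\bar p_T)\Big).\tag{1}$$
If $\ell\in\mathcal L_L$, then $|g|\le K$ and $g$ is $KL$-Lipschitz. In upper bounds we divide $\ell$ by $K$, and so assume that $|g|\le1$ and that $g$ is $L$-Lipschitz.

**Monotonicity and scaling.** The value $V_K$ is nondecreasing in $L$. It is also nondecreasing in $T$: by properness, for any forecast $p$ some outcome has $\ell(p,y)\ge\ell(\bar p_T,y)$. Rescaling the loss gives $V_K(T,L)\ge V_K(T,\lambda L)/\lambda$ for $\lambda\ge1$. A rescaled squared loss gives $V_K(1,1)=\Omega(1)$.

**Derandomizing a single loss.** For continuous $v:\Delta\to\mathbb R^d$, Brouwer's theorem gives a fixed point of $p\mapsto\mathrm{Proj}_\Delta(p-v(p))$. Such a point satisfies
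$$\langle v(p),p-y\rangle\le0\qquad\text{for all }y\in\Delta.\tag{2}$$
Let $\ell$ be continuous and proper, and let $P$ be a random forecast. Then
$$\ell(p,y)-\mathbb E\,\ell(P,y)=\big[\ell(p,p)-\mathbb E\,\ell(P,p)\big]+\langle g(p)-\mathbb E\,g(P),p-y\rangle .$$
The bracket is nonpositive. By (2), some $p$ is therefore at least as good as $P$ on every outcome. Thus any gap between deterministic and randomized forecasters comes from serving many losses at once.

## 3 Warm-up with binary outcomes

Both of our upper bounds use the following lemma, proved in Appendix A. The *entropy* of a class at scale $\epsilon$ is the logarithm of its covering number in the supremum norm.

**Lemma 2.** *Let $\mathcal T_0,\mathcal T_1,\dots$ be $O(\log T)$ classes of continuous maps $f:\Delta\to\mathbb R^d$ with $|f|\le2$. Suppose $\mathcal T_j$ has entropy at most $E_j(\epsilon)$, where $E_j$ is nonincreasing. There is a deterministic strategy for choosing $\hat p_t\in\Delta$ such that, over any run of at most $T$ rounds, every $f\in\mathcal T_j$ satisfies*
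$$\sum_t\langle f(\hat p_t),\hat p_t-y_t\rangle\le O\Big(1+\sqrt{N(f)}\sum_{i=1}^{\lceil\log_2T\rceil+1}2^{-i}\sqrt{E_j(2^{-i})+\log T}\Big).$$
*Here $N(f)$ is the number of rounds with $f(\hat p_t)\ne0$.*

**Theorem 3.** $V_2(T,L)=O(\sqrt{T\log(LT)})$.

*Proof.* For $d=1$, the map $g-g(\bar p_T)$ is nondecreasing, $L$-Lipschitz and bounded by $2$. Such a map is determined up to $O(\epsilon)$ by its values on a grid of spacing $\epsilon/L$, rounded to multiples of $\epsilon$. These values form a monotone sequence of length $O(L/\epsilon)$ over $O(1/\epsilon)$ symbols. Hence the class has entropy $O(\epsilon^{-1}\log(2L))$. Predict $p_t=\hat p_t$ from Lemma 2 and apply (1). ∎

## 4 Multiclass setting

In two or more dimensions, gradients of convex functions form a much richer class. The next three theorems quantify the consequences.

**Theorem 4.** *For every $K$, $V_K(T,L)=\Omega(\min\{L,\sqrt T\})$. If $\sqrt T\le L\le T$, then $V_3(T,L)=\Omega((LT)^{1/3})$. If $K\ge4$, then $V_K(T,L)=\tilde\Omega(\min\{L,T^{1-1/K}\})$.*

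**Theorem 5.** *Let $K\ge3$, let $n$ be sufficiently large, and let $1\le k<n$. Then $V_K(T,2^{3n^2})=\Omega(2^{-k}T)$ for all $T\le\binom nk$.*

**Theorem 6.** *If $\sqrt T\le L\le T^2$, then $V_3(T,L)=O((LT)^{1/3}\log^5T)$.*

To obtain part 4 of Theorem 1, take $n=\lceil\log_2T\rceil^2$ and $k=\lceil\log_2T/\log_2\log_2T\rceil\le\sqrt n$ in Theorem 5. Then $\binom nk\ge(n/k)^k\ge T$.

### 4.1 Analysis for the polynomial lower bounds

All of our lower bounds use the following reduction.

**Lemma 7.** *On a finite probability space with filtration $(\mathcal F_t)_{t=0}^T$, let $G$ be a random smooth convex function on $\mathbb R^d$, and put $G_t=\mathbb E[G\mid\mathcal F_t]$. Suppose that for some $\kappa>0$:*

- *(a) we always have $|\nabla G|=O(1)$, $\|\nabla^2G\|=O(L)$ and $G(0)-\inf G\le\kappa/(2K)$;*
- *(b) $\mathbb E|\nabla G_t(p)|\ge\kappa$ for every $t\in[T]$ and every $\mathcal F_{t-1}$-measurable point $p$.*

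*Then $V_K(T,L)=\Omega(\kappa T)$.*

*Proof.* Fix a deterministic forecaster. Let $y_t$ be the vertex minimizing $\langle\nabla G_t(p_t),y\rangle$, with ties broken by a fixed rule. The minimum is at most $-|\nabla G_t(p_t)|/K$. By induction, $p_t$ is $\mathcal F_{t-1}$-measurable and $y_t$ is $\mathcal F_t$-measurable.

Let $\ell$ be the loss with potential $G$. Convexity gives $\ell(p,y)\ge-G(0)-\langle\nabla G(p),y\rangle$, and the comparator's total loss is at most $-T\inf G$. Conditioning the $t$-th term on $\mathcal F_t$ gives
$$\mathbb E\,\mathrm{Reg}_\ell\ge-\sum_t\mathbb E\langle\nabla G_t(p_t),y_t\rangle-\frac{\kappa T}{2K}\ge\frac{\kappa T}{2K}.$$
Some realization attains this bound. Subtracting $G(0)$ from $G$ and dividing by a constant puts its loss in $\mathcal L_L$. ∎

The simplest instance tilts a fixed convex function by a random walk with step $\delta$. This gives $\kappa=\Omega(\delta)$ for about $\delta^{-2}$ rounds, after which the tilt becomes too large. To continue, we use other coordinates to move the minimizer to a new location, where a new walk can start. Section 5 carries this out recursively and proves the following.

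**Proposition 8.** *Let $0\le J<d$, and let $I_0,\dots,I_{J-1}\subseteq[d-1]$ all have the same size $\iota\in\{1,2\}$. Let the integer $m$ and the real $1/\delta$ be sufficiently large, with $m^{-\#\{k:\,i\in I_k\}}\ge\delta$ for every $i$. Put $\Lambda=1$ if $\iota=1$, and $\Lambda=(\log m)^J$ if $\iota=2$. Then*
$$V_K(T,L)=\Omega\Big(\frac{m^{\iota J}}{\delta\Lambda^3}\Big)\qquad\text{whenever}\quad T\ge\frac{m^{\iota J}}{\delta^2}\quad\text{and}\quad L\ge\frac{m^{2J}}{\delta}.$$

*Proof of Theorem 4.* We may assume that the claimed bounds exceed a large constant. For the first claim, take $J=0$ and $1/\delta=\min\{L,\sqrt T\}$.

For $K=3$, let $R=(LT)^{1/3}$. Take $J=1$, $I_0=\{1\}$, $\delta=R/T$ and $m=\lfloor R^2/T\rfloor$. Then $m\delta\le L/T\le1$, $\;m/\delta^2\le T$ and $m^2/\delta\le L$. The resulting bound is $\Omega(m/\delta)=\Omega(R)$. If $m$ is not sufficiently large, then $R=O(\sqrt T)$ and the first claim applies.

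For $K\ge4$, take $J=d-1$ and the pairs $\{1,2\},\{2,3\},\dots,\{d-1,1\}$. (For $d=3$, this is the same pair twice.) Each coordinate in $[d-1]$ occurs twice, so we may take $\delta=m^{-2}$. The conditions become $T\ge m^{2K}$ and $L\ge m^{2K-2}$, and the bound is $\tilde\Omega(m^{2K-2})$. Choose the largest admissible $m$. ∎

### 4.2 Analysis for nearly linear regret

Here the potential has a kink along each of two random curves, one nearly vertical and one nearly horizontal. The minimizer of $G_t$ lies where a possible position of the first curve crosses a possible position of the second. These two positions need not be jointly possible, which provides a large supply of crossings.

*Proof of Theorem 5.* Put $\delta=2^{-k-1}$, $\eta=\delta2^{-n-2}$ and $\rho=\eta/4$. Identify $u\in\{0,1\}^n$ with the number $\sum_ju_j\rho^j$. This preserves lexicographic order. Two strings that first differ in digit $j$ are at distance between $\rho^j/2$ and $2\rho^j$.

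**Step 1: The potential.** Draw an independent fair bit $b(u,v)$ for each pair of binary strings of equal length less than $n$. For $u,v\in\{0,1\}^n$, define strings $X=X(v)$ and $Z=Z(u)$ digit by digit:
$$X_{j+1}=b(X_{\le j},v_{\le j}),\qquad Z_{j+1}=1-b(u_{\le j},Z_{\le j}).$$
If $v$ and $v'$ first differ in digit $j$, then $X(v)$ and $X(v')$ agree through digit $j$. Hence $|X(v)-X(v')|\le\eta|v-v'|$, and likewise for $Z$. Extend $X$ and $Z$ to $\mathbb R$ by linear interpolation, keeping them constant beyond the extreme strings.

Let $\varphi(s)=\eta\sum_{v\in\{0,1\}^n}|s-v|$. The slopes of $X$ and $Z$ jump by at most $2\eta$ at each string, so $\varphi-X$ and $\varphi-Z$ are convex. Define a function of the first two coordinates by
$$\hat G(x,z)=\big[(x-X(z))_++\varphi(z)\big]+\big[(z-Z(x))_++\varphi(x)\big]-\delta(x+z).$$
Each bracket is a maximum of two convex functions, so $\hat G$ is convex. It is $O(1)$-Lipschitz, with $\hat G(0)\le\delta\rho$ and $\hat G\ge-4\delta\rho$.

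Let $G$ be the convolution of $\hat G$ with a standard mollifier of radius $r$, where $r$ is a small constant times $\delta\rho^n$. Then $|G-\hat G|=O(r)$ and $\|\nabla^2G\|=O(1/r)=O(2^{3n^2})$. Third derivatives are $O(1/r^2)$. For large $n$, condition (a) of Lemma 7 holds with $\kappa=\delta/8$.

**Step 2: The filtration.** Index the rounds by the strings $\sigma\in\{0,1\}^n$ with exactly $k$ zeros, in lexicographic order. In round $\sigma$, start from the pair of empty strings and extend the current pair $(u,v)$ for $j=1,\dots,n$:

- if $\sigma_j=1$, expose $b=b(u,v)$, append $b$ to $u$, and append $1-b$ to $v$;
- if $\sigma_j=0$, skip $b(u,v)$ and append $0$ to both strings.

Let $\theta_t\in\mathbb R^2$ be the final pair, and let $\mathcal F_t$ be generated by the exposures so far.

The digitwise sum of the current pair is the current prefix of $\sigma$. A bit skipped at step $j$ can therefore be exposed only in rounds with prefix $\sigma_{<j}1$, and these rounds come later. So the $k$ skipped bits are independent and fair given $\mathcal F_t$.

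**Step 3: The minimum at $\theta_t$ is sharp.** Write $\theta_t=(u,v)$ and condition on $\mathcal F_t$. If all skipped bits are $0$, then $X(v)=u$. Otherwise, $X(v)$ first differs from $u$ by having a $1$ in place of a $0$. Thus $X(v)\ge u$, with equality with probability $2^{-k}=2\delta$. Similarly $Z(u)\ge v$, with equality when all skipped bits are $1$.

Let $\hat G_t=\mathbb E[\hat G\mid\mathcal F_t]$. It follows that
$$\hat G_t(\theta_t+(\xi,\zeta))-\hat G_t(\theta_t)\ge2\delta(\xi_++\zeta_+)-\delta(\xi+\zeta)-\eta(1+2^n)(|\xi|+|\zeta|)\ge\tfrac\delta2(|\xi|+|\zeta|).$$
If $|p-\theta_t|\ge\rho^n/4$, our choice of $r$ then gives $G_t(p)-G_t(\theta_t)\ge\frac\delta4|p-\theta_t|$. By convexity, $|\nabla G_t(p)|\ge\delta/4$.

**Step 4: The point $\theta_t$ is unpredictable.** Let $j$ be the first digit in which $\sigma$ differs from its predecessor. In the first round, let $j=k+1$. Then $\sigma_j=1$, and no earlier round has prefix $\sigma_{\le j}$. Given $\mathcal F_{t-1}$, the digits $u_{<j}$ are therefore determined and $u_j$ is a fair bit.

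The two values of $u_j$ put $u$ in sets at distance at least $\rho^n/2$. Hence any $\mathcal F_{t-1}$-measurable $p$ has $|p-\theta_t|\ge\rho^n/4$ with probability at least $1/2$. This proves condition (b), and Lemma 7 applies to the first $T$ rounds. ∎

### 4.3 Analysis for $\tilde O((LT)^{1/3})$ regret

Let $K=3$ and $\sqrt T\le L\le T^2$. We may assume $L\ge12$. Put $\mu=6/L$ and $\Delta'=(1-\mu)\Delta$. For $\gamma>0$, let $\mathcal H_\gamma$ be the class of maps
$$x\mapsto\operatorname*{argmax}_{\omega\in\Omega}\ \big(\langle\omega,x\rangle-\Psi(\omega)\big),\qquad x\in[-2,2]^2,$$
where $\Omega$ is a nonempty compact convex subset of the unit disc and $\Psi:\Omega\to[0,\gamma]$ is continuous and $(1/L)$-strongly convex. These maps are $L$-Lipschitz, and $\mathcal H_\gamma$ grows with $\gamma$. Appendix B proves the next two lemmas.

**Lemma 9** (Truncation). *For every loss normalized as in Section 2, every $c\in\Delta'$ and every $\gamma>0$, there is $g^\gamma\in\mathcal H_\gamma$ such that $g^\gamma(p-c)=g(p)$ for all $p\in\Delta'$ with $D(c,p)\le\gamma$.*

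**Lemma 10** (Entropy). *For $1/L\le\gamma\le8$ and $\epsilon\le1$, the class $\mathcal H_\gamma$ has entropy $O(\epsilon^{-2}\sqrt{\gamma L}\,\log^2(2L/\epsilon))$.*

Let $\gamma_j=2^jL^{1/3}T^{-2/3}$ for $j=0,\dots,Q$, where $Q$ is the first index with $\gamma_Q\ge4$. Then $1/L\le\gamma_j\le8$ and $Q=O(\log T)$.

> **Algorithm 1: Anchored defensive forecasting**
>
> For each epoch $2^e\le t<2^{e+1}$:
>
> 1. Let the anchor $c$ be the average forecast of the previous epoch, with $c=0$ if $e=0$. Define $P(\hat p)=\frac12\big((1-\mu)\hat p+c\big)$.
> 2. Let $\mathcal T_0$ consist of the maps $\hat p\mapsto h(P(\hat p)-c)-\omega$ with $h\in\mathcal H_{\gamma_0}$ and $|\omega|\le1$. For $j\in[Q]$, let $\mathcal T_j$ consist of the maps $\hat p\mapsto(h-h')(P(\hat p)-c)$ with $h,h'\in\mathcal H_{\gamma_j}$.
> 3. Run a new copy of the strategy of Lemma 2 for these classes. When it proposes $\hat p_t$, predict $p_t=P(\hat p_t)$.

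*Proof of Theorem 6.* By induction, all anchors and forecasts lie in $\Delta'$. Fix a loss and put $f=g-g(\bar p_T)$ and $F=D(\cdot,\bar p_T)\ge0$. Let $c_t$ be the anchor in round $t$. We have $p_t-\hat p_t=c_t-p_t-\mu\hat p_t$ and $\langle f(p),c-p\rangle=F(c)-F(p)-D(c,p)$. So (1) gives
$$\mathrm{Reg}_\ell\le\sum_t\Big(\langle f(p_t),\hat p_t-y_t\rangle-D(c_t,p_t)\Big)+\sum_t\big(F(c_t)-2F(p_t)\big)+2\mu T.\tag{3}$$
The last term is $O(\sqrt T)$. Each epoch is at most twice as long as its predecessor, so Jensen's inequality bounds the second sum by $F(0)=O(1)$.

For the first sum, fix an epoch with anchor $c$. Since $D\le4\le\gamma_Q$, Lemma 9 gives, for $p\in\Delta'$,
$$f(p)=\big(g^{\gamma_0}(p-c)-g(\bar p_T)\big)+\sum_{j=1}^Q\big(g^{\gamma_j}-g^{\gamma_{j-1}}\big)(p-c).$$
The $j$-th summand vanishes unless $D(c,p)>\gamma_{j-1}$. Let $N_j$ count the rounds of the epoch with $D(c,p_t)>\gamma_{j-1}$. Then $\sum_j\gamma_jN_j\le4\sum_tD(c,p_t)$. By Lemmas 2 and 10, for a constant $C$,
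$$\sum_t\langle f(p_t),\hat p_t-y_t\rangle\le C\log^2T\,\Big(\sqrt T(\gamma_0L)^{1/4}+\sum_{j=1}^Q\sqrt{N_j}\,(\gamma_jL)^{1/4}\Big).$$
By the AM–GM inequality, the contribution of each $j\ge1$ is at most $\gamma_jN_j/4+C^2\sqrt{L/\gamma_j}\,\log^4T$. The terms $\gamma_jN_j/4$ are cancelled by $-\sum_tD(c,p_t)$, and the remaining terms form a geometric series. Finally,
$$\sqrt T(\gamma_0L)^{1/4}=\sqrt{L/\gamma_0}=(LT)^{1/3}.$$
Each epoch thus contributes $O((LT)^{1/3}\log^4T)$ to (3), and there are $O(\log T)$ epochs. ∎

## 5 Analysis of the nested construction

This section proves Proposition 8. Let $\epsilon_0\le1/16$ be a sufficiently small constant depending on $d$. The scale $h>0$ is chosen at the end. Here $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\mathbb R^d$.

**Step 1: A tree of boxes.** For levels $k=0,\dots,J$ and coordinates $i\in[d]$, define heights, slopes and widths by
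$$h_k=h(4m^2)^{-k},\qquad a_{k,i}=m^{-\#\{l<k:\ i\in I_l\}},\qquad w_{k,i}=h_k/a_{k,i}.$$
Then $\delta\le a_{k,i}\le1$, $\;a_{k,d}=1$ and $w_{k+1,i}\le w_{k,i}/(4m)$. The ratio $a_{k,i}/w_{k,i}$ increases with $k$. Put $M_k=\lfloor\epsilon_0m\rfloor$ for $k<J$. For the leaves, put $M_J=\lfloor\epsilon_0/\delta\rfloor$ and $I_J=\{d\}$.

The root has center $0$. A node $v$ at level $k<J$ with center $x^v$ has one child $(v,j)$ for each $j\in\{-M_k,\dots,M_k\}^{I_k}$. This child has center $x^v+\sum_{i\in I_k}(j_iw_{k,i}/m)\,\mathbf e_i$.

The local coordinates at a level-$k$ node $v$ are $u_i=(x_i-x^v_i)/w_{k,i}$. Its *box* is $\{\|u\|_\infty\le1\}$ and its *core* is $\{\|u\|_\infty\le1/4\}$. The boxes of its children are disjoint and lie in its core. The level-$k$ centers form a product set $\prod_iC_{k,i}$ with $|C_{k,i}|\le1/a_{k,i}$. The intervals $[c-w_{k,i},c+w_{k,i}]$ for $c\in C_{k,i}$ are disjoint.

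**Step 2: The base function.** Fix a smooth even $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $\Phi(x)=\sum_i\phi_i(x_i)$, where $\phi_i(0)=\phi_i'(0)=0$ and
$$\phi_i''(s)=\sum_{k=0}^J\ \sum_{c\in C_{k,i}}\frac{a_{k,i}}{w_{k,i}}\,\psi\Big(\frac{s-c}{w_{k,i}}\Big).$$
Each level has integral at most $2$. Hence $|\nabla\Phi|=O(1)$, and also $\Phi\ge0=\Phi(0)$.

We claim that for every node $v$ at level $k<J$,
$$\nabla\Phi(x^{(v,j)})-\nabla\Phi(x^v)=\sum_{i\in I_k}j_i\,\lambda_{k,i}\,\mathbf e_i,\qquad 0<\lambda_{k,i}\le2d\,a_{k,i}/m,\tag{4}$$
where $\lambda_{k,i}$ depends on neither $v$ nor $j$. To see this, integrate $\phi_i''$ between the coordinates of two consecutive children, which are $w_{k,i}/m$ apart.

- Each level $l\le k$ has constant density $a_{l,i}/w_{l,i}\le a_{k,i}/w_{k,i}$ on this interval.
- Each level $l>k$ places the same symmetric cluster of bumps around every child. The interval contains half a cluster at each end. A cluster has at most $a_{k+1,i}/a_{l,i}$ bumps, so its integral is at most $2a_{k+1,i}=2a_{k,i}/m$.

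Summing over the at most $d$ levels gives (4).

**Step 3: Local tilts.** Put $\lambda_{J,d}=\delta$ and $\chi(u)=\prod_i\psi(2u_i)$. For a node $v$ at level $k$ and $j\in[-M_k,M_k]^{I_k}$, define
$$H_{v,j}(x)=-\chi(u)\sum_{i\in I_k}j_i\lambda_{k,i}(x_i-x_i^v).$$
This is linear in $j$, affine in $x$ on the core, and supported in $\{\|u\|_\infty\le1/2\}$.

In local coordinates, $H_{v,j}=-h_k\chi(u)\langle\xi,u\rangle$ with $\|\xi\|_\infty\le2d\epsilon_0$. For small $\epsilon_0$, we therefore have $|H_{v,j}|\le h_k$, and its Hessian in $u$ has norm at most $h_k/2$. On its support, the level-$k$ part of $\Phi$ has Hessian in $u$ exactly $h_k$ times the identity.

Supports at the same level are disjoint. So for every choice of $(j_v)$, the function $\Phi+\sum_vH_{v,j_v}$ has the following properties.

- It is convex, and on the core of a leaf it is $(h_J/2)$-strongly convex in local coordinates.
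- Its first, second and third derivatives are $O(1)$, $O(1/h_J)$ and $O(1/h_J^2)$, since $w_{k,i}\ge h_k\ge h_J$.
- Its value at $0$ exceeds its infimum by at most $2\sum_kh_k\le3h$.

**Step 4: Random walks.** Give each level-$k$ node $v$ an independent martingale $0=W^v_0,W^v_1,\dots,W^v_{n_k}$ in $\{-M_k,\dots,M_k\}^{I_k}$. At an internal node, call a step *fresh* if it lands on a site not visited before. At a leaf, call it fresh if it is nonzero. We use three kinds of walks.

- *Internal nodes with $\iota=1$.* The visited sites form an interval. The walk jumps to one of the two sites adjacent to this interval, with probabilities that give the step mean zero. We take $n_k=M_k$, and every step is fresh.
- *Internal nodes with $\iota=2$.* Use planar simple random walk, frozen when it reaches the boundary. Without freezing, step $s$ lands on a new site with probability $\Omega(1/\log(s+1))$ (Dvoretzky and Erdős, 1951). By Doob's inequality, the walk freezes within $n_k$ steps with probability at most $n_k/M_k^2$. Take $n_k$ to be a small constant times $M_k^2/\log m$, rounded down. Each step is then fresh with probability $\Omega(1/\log m)$.
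- *Leaves.* Use simple random walk frozen at $\pm M_J$, with $n_J=\lfloor M_J^2/2\rfloor$. By Doob's inequality, each step is fresh with probability at least $1/2$.

Let $G=\Phi+\sum_vH_{v,j_v}$, where $j_v$ is the final position of $W^v$.

**Step 5: The filtration.** Index the rounds by $(s_0,\dots,s_J)\in\prod_k[n_k]$ in lexicographic order. Their number is $T_0=\Theta(m^{\iota J}\delta^{-2}/\Lambda)$, and $T_0\le T$.

In a given round, let $v_0$ be the root and let $v_{k+1}=(v_k,W^{v_k}_{s_k})$. Expose $W^{v_k}$ through step $s_k$, for $k=0,\dots,J$ in turn. Let $\mathcal F_t$ be generated by all exposures so far. The walks are independent martingales and $H_{v,j}$ is linear in $j$. Hence $G_t$ has the same form as $G$, with $j_v$ the last exposed position of $W^v$.

Call the round *live* if its $J+1$ steps are all fresh. By independence, each round is live with probability $\Omega(1/\Lambda)$.

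In a live round, the node $v_k$ has previously appeared only in rounds with the same prefix $(s_0,\dots,s_{k-1})$. This follows by induction on $k$ from freshness. So the last exposed step of $W^{v_k}$ is exactly $s_k$, and the leaf's step is exposed for the first time.

**Step 6: Live rounds have large gradients.** Let $p$ be $\mathcal F_{t-1}$-measurable. Condition on $\mathcal F_{t-1}$ and on the internal steps exposed in round $t$. This determines the leaf $v=v_J$ and whether the round is live. Suppose it is. Then the leaf's step is a fair sign.

If $p$ lies in the core of $v$, the two possible values of $\nabla G_t(p)$ differ by $2\delta\,\mathbf e_d$. The conditional expectation of $|\nabla G_t(p)|$ is therefore at least $\delta$.

Suppose instead that $p$ lies outside the core. By (4), the tilts of the ancestors of $v$ cancel $\nabla\Phi(x^v)$ exactly. Thus $\nabla G_t(x^v)=-\delta W^v_{s_J}\mathbf e_d$, which has norm at most $\epsilon_0$. Let $q$ be the point where the segment from $x^v$ to $p$ leaves the core. Its local coordinates satisfy $|u|\ge1/4$. Strong convexity and $w_{J,d}=h_J$ give
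$$\langle\nabla G_t(q),q-x^v\rangle\ge h_J\big(|u|^2/2-\epsilon_0|u|\big)\ge h_J/64,\qquad |q-x^v|\le\frac{\sqrt d\,h_J}{4\delta}.$$
The derivative of a convex function along a ray is nondecreasing, so $|\nabla G_t(p)|\ge\delta/(16\sqrt d)$.

**Step 7: Conclusion.** Condition (b) of Lemma 7 holds with some $\kappa=\Theta(\delta/\Lambda)$ that does not depend on $h$. Taking $h=\kappa/(6K)$ gives condition (a) with Hessian bound $O(1/h_J)=O(\Lambda L)$. Hence $V_K(T_0,\Lambda L)=\Omega(\delta T_0/\Lambda)$. Scaling by $\Lambda$ and monotonicity in $T$ prove Proposition 8. ∎

## 6 Discussion and future work

**Simultaneous optimality.** For $K\ge3$, no deterministic forecaster comes within polylogarithmic factors of the minimax regret of every smooth proper loss. For $K\ge4$, the gap appears at every Hölder exponent $\alpha\in(0,1)$. If $\ell\in\mathcal L_L$, then $L^{-\alpha}\ell$ is $\alpha$-Hölder with constant $2$. Theorem 4 therefore gives deterministic regret $\tilde\Omega(T^{(1-\alpha)(1-1/K)})$ on this class. With noise, $O(T^{(1-\alpha)/2})$ is achievable (Frongillo et al., 2026b, Proposition 1.13).

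**Published forecasts.** In Lemma 7, the potential is drawn without reference to the forecaster. Conditioning on the random seed shows that our lower bounds also apply to the expected regret of randomized forecasters, if the outcome may depend on the realized forecast. This is the leaky protocol of Foster and Hart (2018). Noise avoids our lower bounds only while it stays hidden from whoever determines the outcome.

**The remaining range.** We do not determine $V_K(T,L)$ for polynomial $L$ beyond $T$ when $K=3$, or beyond $T^{1-1/K}$ when $K\ge4$. Theorem 4 gives $\tilde\Omega(T^{1-1/K})$ there. By Theorem 5, a matching upper bound cannot depend merely polylogarithmically on $L$. Also, Algorithm 1 uses large covers, and we do not know an efficient forecaster with the same rate.

## References

- D. Azagra and C. Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *J. Math. Anal. Appl.*, 2017.
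- E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- A. Chernov and V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.
- P. Dewasurendra. Dirichlet Follow-the-Leader closes the gap in simultaneous multiclass U-calibration. arXiv:2608.06656, 2026.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- A. Dvoretzky and P. Erdős. Some problems on random walk in space. *Second Berkeley Symposium*, 1951.
- M. Fichtl, C. Guzmán, and N. A. Mehta. Calibeating for general proper losses: A Bregman divergence approach. arXiv:2605.17269, 2026.
- D. P. Foster and S. Hart. Smooth calibration, leaky forecasts, finite recall, and Nash dynamics. *Games Econ. Behav.*, 2018.
- D. P. Foster and S. Hart. Proper calibeating. arXiv:2605.26703, 2026.
- R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026a.
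- R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026b.
- T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.
- S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. *COLT*, 2004.
- R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: Forecasting for an unknown agent. *COLT*, 2023.
- H. Luo, S. Senapati, and V. Sharan. Optimal multiclass U-calibration error and beyond. *NeurIPS*, 2024.
- J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel J. Math.*, 1977.
- G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
- A. Rakhlin and K. Sridharan. Online nonparametric regression. *COLT*, 2014.
- A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
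- V. Vovk, I. Nouretdinov, A. Takemura, and G. Shafer. Defensive forecasting for linear protocols. *ALT*, 2005.

## Appendix A. Proof of Lemma 2

**Finite families.** Consider finitely many continuous maps $f$, with bounds $|f|\le B_f$ and positive weights $\pi_f$ summing to at most $1$. Put $A_f=\log(T/\pi_f)$ and
$$r_t(f)=\frac{\langle f(\hat p_t),\hat p_t-y_t\rangle}{2B_f}\in[-1,1].$$
For each $f$ and each $N\in[T]$ with $\lambda=\sqrt{A_f/N}\le1/2$, create a bettor with initial wealth $\pi_f/T$. In round $t$ its wealth is multiplied by $1+\lambda r_t(f)$.

The total wealth changes by $\langle v(\hat p_t),\hat p_t-y_t\rangle$ for a continuous map $v$ known before the round. Choose $\hat p_t$ by (2). Then the total wealth never exceeds $1$.

Now consider the bettor with $N=N(f)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_tr_t(f)\le A_f/\lambda+\lambda N=2\sqrt{A_fN(f)}.$$
If there is no such bettor, then $N(f)<4A_f$, and the same bound follows from $\sum_tr_t(f)\le N(f)$.

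**Chaining.** Let $I=\lceil\log_2T\rceil+1$ and $\epsilon_i=2^{1-i}$. For each $j$ and each $i\in[I]$, fix an $\epsilon_i$-cover of $\mathcal T_j$ by at most $\exp E_j(2^{-i})$ of its own members.

Given $f\in\mathcal T_j$ with approximant $\tilde f_i$, put $f_i=(1-\epsilon_i/|\tilde f_i|)_+\tilde f_i$, and let $f_0=0$. Then $f_i$ is continuous, satisfies $|f_i-f|\le2\epsilon_i$, and vanishes wherever $f$ does. So the link $f_i-f_{i-1}$ is bounded by $6\epsilon_i$ and is nonzero in at most $N(f)$ rounds.

For each pair $(j,i)$ there are at most $\exp(2E_j(2^{-i}))$ links. Split the weight equally among the pairs, and then equally among their links. By the finite case, the $i$-th link contributes
$$O\Big(\epsilon_i\sqrt{N(f)\big(E_j(2^{-i})+\log T\big)}\Big).$$
The remainder $f-f_I$ contributes at most $4\epsilon_IT\le4$. Summing proves the lemma. ∎

## Appendix B. Technical lemmas for three outcomes

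*Proof of Lemma 9.* The simplex contains the disc of radius $\mu/3=2/L$ around each point of $\Delta'$. For $p,q\in\Delta'$, the function $D(\cdot,p)$ is nonnegative on $\Delta$ and has the $L$-Lipschitz gradient $g-g(p)$. Evaluating its quadratic upper bound from $q$ at the point $q-(g(q)-g(p))/L\in\Delta$ gives
$$D(q,p)\ge\frac{|g(q)-g(p)|^2}{2L}.\tag{5}$$
Define
$$\Psi(\omega)=\sup_{q\in\Delta'}\Big(\langle\omega,q-c\rangle-G(q)+G(c)+\frac{|\omega-g(q)|^2}{2L}\Big).$$
This function is finite and $(1/L)$-strongly convex on $\mathbb R^2$. Taking $q=c$ shows that it is nonnegative.

Let $p\in\Delta'$. At $\omega=g(p)$, the expression in the supremum equals $D(c,p)-D(q,p)+|g(p)-g(q)|^2/(2L)$. By (5), $\Psi(g(p))=D(c,p)$. Taking $q=p$ shows that $\langle\omega,p-c\rangle-\Psi(\omega)\le G(p)-G(c)$ for all $\omega$, and equality holds at $\omega=g(p)$. So $g(p)$ is the unique maximizer.

Let $\Omega=\{\omega:|\omega|\le1,\ \Psi(\omega)\le\gamma\}$. This compact convex set contains $g(c)$, and it contains $g(p)$ whenever $D(c,p)\le\gamma$. The map defined by $(\Omega,\Psi)$ is the required $g^\gamma$. ∎

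*Proof of Lemma 10.* By symmetry, it suffices to encode the second coordinate of the maximizer to accuracy $O(\epsilon)$. Put $\tau=\epsilon^2/L$. Write $\omega=(r,s)$, and write the argument as $(x,z)$.

Let $S$ be the projection of $\Omega$ on the $s$-axis. Choose a set $S_0\subseteq S$ of $O(1/\epsilon)$ points that contains the endpoints of $S$ and has gaps at most $\epsilon$. For $s\in S$, define
$$f_s(x)=\max_{r:\,(r,s)\in\Omega}\big(rx-\Psi(r,s)\big).$$

**Step 1: Reduction to univariate functions.** Fix $(x,z)$. The function $A(s)=f_s(x)+sz$ is $(1/L)$-strongly concave on $S$, and its maximizer $s^\star$ is the coordinate we want.

Suppose $s\in S_0$ and $|s-s^\star|>\epsilon$. Then some $s'\in S_0$ lies between $s^\star$ and $s$, within $\epsilon$ of $s^\star$. This point maximizes $A$ on the segment from $s'$ to $s$, so $A(s')-A(s)\ge(s-s')^2/(2L)$.

Hence every $O(\tau)$-approximate maximizer of $A$ on $S_0$ is within $O(\epsilon)$ of $s^\star$. It is therefore enough to encode each $s\in S_0$, and the corresponding $f_s$ on $[-2,2]$, to accuracy $O(\tau)$.

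**Step 2: Encoding one function.** The function $f_s$ is a maximum of lines with slopes in $[-1,1]$ and intercepts in $[-\gamma,0]$. Let $r(x)$ be the slope of a line that is active at $x$. It is nondecreasing in $x$. For $0<x<x'$, we have $r(x')x-\gamma\le f_s(x)\le r(x)x$. So the slope varies by at most $\gamma/x$ on $[x,2x]$.

Let $N=\lceil\sqrt{\gamma/\tau}\,\rceil$. Cut $[x,2x]$ into at most $2N$ pieces, each of length at most $x/N$ and with slope variation at most $\gamma/(xN)$ on its interior. On each piece, a line active at an interior point approximates $f_s$ to within $\gamma/N^2\le\tau$.

Negative $x$ is handled symmetrically, and one line suffices on $[-\tau,\tau]$. Summing over dyadic intervals, $f_s$ is within $O(\tau)$ of a maximum of $O(N\log(2/\tau))$ lines. Rounding the coefficients to multiples of $\tau$ costs $O(\log(2/\tau))$ bits per line.

Since $\gamma L\ge1$, we have $N=O(\sqrt{\gamma L}/\epsilon)$. Multiplying by $|S_0|=O(1/\epsilon)$ gives the stated bound. ∎
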